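# The Statistical Cost of a Stage in a CStree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how much data is needed to estimate a distribution on $p$ binary variables that is known only to factorize according to some CStree with at most $s$ stages. The causal ordering is unknown and the contexts may have any size. For $s\ge 2p$, we show that the minimax Kullback–Leibler risk from $n$ samples has order
$$\frac1n\min\big\{2^p,\ s\,(\log p+\log\log s\cdot\log\log\log s)\big\}$$
whenever this quantity is at most one. Thus, although a single context can take $p$ bits to describe, a stage costs only $O(\log p)$ unless $s$ is extremely large, in which case the second term is unavoidable.

The result rests on a new estimate for the number of partitions of the $p$-cube into at most $s$ subcubes. We also give a simple prior on stagings that attains the optimal worst-case cost per stage.

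## 1. Introduction

In this paper we determine how the number of stages of a CStree governs the size of the model class and the difficulty of estimating a distribution in it.

**1.1. Counting CStrees.** The CStrees of Duarte and Solus [2022] are staged trees in which each stage consists of all outcomes agreeing with one context. For binary variables, the staging of a level is therefore a partition of a cube into subcubes. Duarte and Solus count all CStrees in terms of these partitions, and their simulations indicate that the trees with few stages are the ones that can be learned from moderate samples. This raises a question that appears not to have been considered: how many CStrees have few stages?

Listing the contexts of $s$ stages gives the bound $3^{ps}$. If the stages are the leaves of a decision tree, as in the tree-structured probability tables of [Boutilier et al., 1996], the number is only $p^{O(s)}$. However, the stages of a CStree need not come from a decision tree.

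Earlier enumerations concern other regimes. Alon et al. [2024] estimate the total number of subcube partitions, and Deng [2026] gives refined asymptotics when the parts have small dimension. Such partitions have nearly $2^p$ parts. At the other extreme, Rios et al. [2024] count the stagings whose contexts have size at most two, and Tarannikov [2024] finds the asymptotics for any fixed bound on the context size.

In Theorem 3.7 we show that the logarithm of the number of partitions with at most $s$ parts is
$$O\big(s\,(\log p+\log\log s\cdot\log\log\log s)\big).$$
No restriction is placed on the contexts, and the bound is sharp from $s=2$ up to $s=2^p/(\log p\log\log p)$.

**1.2. Estimation in CStree models.** Sample complexity bounds for DAG models are usually stated in terms of the maximum number of parents [Canonne et al., 2020]. These say little about CStrees, since a variable with $p$ stages can depend on all other variables. In Section 4 we use the enumeration to obtain the minimax rate given in the abstract (Theorem 4.1). For $s$ polynomial in $p$ it is $s\log p/n$, which is the rate already incurred by tree-structured tables. General staged trees, in contrast, require exponentially many samples even with $p+1$ stages.

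All proofs are collected in Appendix A.

## 2. Preliminaries

Logarithms are natural unless a base is shown, and all implied constants are absolute. With $\bar x:=\max\{x,16\}$, we set
$$\lambda(x):=\log\bar x\cdot\log\log\bar x,\qquad \kappa(p,s):=\log p+\lambda(\log s).$$
We assume $p\ge2$ throughout.

**2.1. Contexts and tilings.** A context $X_C=x_C$ defines a *subcube* $S\subseteq\{0,1\}^p$. It *fixes* the variables in $\mathrm{fix}(S):=C$ and leaves the others *free*. We write $S$ as a word in $\{0,1,*\}^p$ and let $d(S,S')$ be the Hamming distance between such words. Two subcubes *conflict* in a variable if they fix it to different values, and they are disjoint exactly when they have a conflict. We write $x^y$ and $S^y$ for the result of flipping the variable $y$.

A *tiling* of $U\subseteq\{0,1\}^p$ is a partition of $U$ into subcubes, called its *parts*. Let $N(p,s)$ be the number of tilings of $\{0,1\}^p$ with at most $s$ parts.

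**Example 2.1.** The words $000,\ 111,\ 01{*},\ {*}01,\ 1{*}0$ tile $\{0,1\}^3$. No variable is fixed in all five, so this tiling does not come from a decision tree.

**2.2. CStree models.** We use the following form of [Duarte and Solus, 2022, Definition 3.1].

**Definition 2.1.** A *CStree* $\mathcal T$ on binary variables $X_1,\dots,X_p$ consists of a causal ordering $\pi$ and, for each $k\in[p]$, a tiling of the outcome space of $(X_{\pi_1},\dots,X_{\pi_{k-1}})$. The parts of these $p$ tilings are the *stages* of $\mathcal T$. The model $\mathcal M_{\mathcal T}$ consists of the positive distributions for which each conditional probability $f(x_{\pi_k}\mid x_{\pi_1}\cdots x_{\pi_{k-1}})$ depends on the conditioning outcome only through its stage.

We count the root as a stage, so the number of stages equals the number of free parameters.

## 3. CStrees with few stages

For $s\le2^{p/2}$, there are $\exp(\Omega(sp))$ families of $s$ disjoint subcubes, and also $\exp(\Omega(sp))$ families of $s+1$ subcubes that cover the cube. A useful bound must therefore use disjointness and covering together. We first treat tilings of small sets, then tilings by short contexts, and finally arbitrary tilings.

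**3.1. Greedy tilings.** Let $\Pi$ be a tiling of $U$. For a subcube $B\subseteq U$, define
$$\rho(B):=\sum_{S\in\Pi:\,S\cap B\ne\emptyset}\Big(\frac{|S|}{|B|}\Big)^{1/2}=\sum_{S\in\Pi}\frac{|S\cap B|}{|B|}\,2^{d(S,B)/2}.$$
The last sum is an average. Hence, if $j$ is the least distance from $B$ to a part meeting it, then
$$\rho(B)\ge2^{j/2}.\tag{1}$$

The next lemma reveals the parts in a random order, in the spirit of the entropy proof of Brégman's theorem [Radhakrishnan, 1997]. Its distinctive feature is that a part is revealed at a rate equal to the square root of its size.

**Lemma 3.1.** *Let $\tau$ be a standard exponential variable. Let $a:(0,\infty)\to(0,\infty)$ be integrable on bounded intervals, with $\int_0^\infty a=\infty$ and $\mathbb E|\log a(\tau)|<\infty$. There is a probability distribution $Q$ on the tilings of $U$ such that every tiling $\Pi$ satisfies*
$$-\log Q(\Pi)\le|\Pi|\cdot\mathbb E[-\log a(\tau)]+\sum_{B\subseteq U}\int_0^\infty a(t)e^{-\rho(B)t}\,dt,$$
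*where $B$ ranges over subcubes.*

One choice of $a$ gives an explicit prior on stagings.

**Proposition 3.2.** *Build a tiling of $\{0,1\}^p$ by repeatedly choosing a subcube $B$ disjoint from the previous ones, with probability proportional to $(2p)^{-|\mathrm{fix}(B)|}$. Every tiling with $s$ parts is obtained with probability at least $\exp(-O(s\lambda(p)))$.*

A second choice of $a$ gives a bound that does not involve the number of variables.

**Lemma 3.3.** *If $L\ge16$ and $|U|\le2^L$, then $U$ has at most $\exp(O(m\lambda(L)))$ tilings with at most $m$ parts.*

**3.2. Short contexts.** Given $Z\subseteq[p]$, call a subcube *$(Z,R)$-narrow* if it fixes at most $R$ variables in $Z$ and leaves at most $R$ variables outside $Z$ free. When $Z=[p]$, this says that its context has size at most $R$.

Identifying the variables of $Z$ at random turns a narrow tiling into a tiling of a small set. To undo the identification, we need only about one variable name per part. This follows from a variant of Tarsi's lemma [Aharoni and Linial, 1986].

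**Lemma 3.4.** *Fix $U$, $Z$ and integers $R\ge16$ and $1\le m\le2^R$. The number of tilings of $U$ by at most $m$ subcubes, all $(Z,R)$-narrow, is at most $p^{2m}\exp(O(m\lambda(R)))$.*

**3.3. Long contexts.** A tiling can contain very long contexts. For instance, the words $1{*}{*}\cdots{*}$, $01{*}\cdots{*}$, $\dots$, $0\cdots01$, $0\cdots00$ form a tiling with $p+1$ parts. In this example the long contexts are reached from short ones by small changes. An approximate version of this holds for every tiling.

**Lemma 3.5.** *Let $\Pi$ be a tiling of $\{0,1\}^p$ with at most $s$ parts, and set $r:=\lceil\log_2(4s)\rceil$. There is a walk in $\{0,1,*\}^p$ that starts at ${*}\cdots{*}$, changes one letter per step, has at most $90s$ steps, and passes within distance $18r$ of every part.*

Once this walk is known, any individual part can be named with $O(r\log p)$ bits. We can therefore afford to name a fraction $1/r$ of the parts. A ball-growing argument, as in [Awerbuch, 1985], selects them so that the remaining parts split into narrow tilings.

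**3.4. The number of CStrees.** The term $\lambda(\log s)$ is forced by the following result.

**Proposition 3.6.** *There is a constant $K$ such that, for every $w\ge1$, at least half of the functions $\sigma:\{0,1\}^w\to\{\pm1\}$ are constant on the parts of some tiling with at most $K2^w/\lambda(w)$ parts.*

When the subcubes may overlap, this order of magnitude is a classical result of Korshunov and Kuznetsov on disjunctive normal forms; see [Pippenger, 2003]. We obtain disjoint subcubes using a continuous-time version of the nibble method of Rödl [1985]. We can now state the main enumerative result.

**Theorem 3.7.** *For all $s\ge1$ we have $\log N(p,s)=O(s\,\kappa(p,s))$. If $2\le s\le2^p/\lambda(p)$, then*
$$\log N(p,s)=\Theta\big(s\,\kappa(p,s)\big).$$

Taking $s=\lfloor2^p/\lambda(p)\rfloor$ shows that no prior can improve the factor $\lambda(p)$ of Proposition 3.2 for all $s$.

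**Corollary 3.8.** *The number of CStrees on $p$ binary variables with at most $s$ stages is at most $\exp(O(s\,\kappa(p,s)))$.*

**Remark 3.1.** The outcomes of a variable with $\ell$ states can be encoded by the $\ell$ parts of the tiling of $\{0,1\}^{\ell-1}$ in Subsection 3.3. This maps stagings injectively to tilings with the same number of parts. So Corollary 3.8 holds for variables with at most $\ell$ states, with $\kappa(p\ell,s)$ in place of $\kappa(p,s)$.

## 4. Minimax estimation for CStrees

Let $\mathcal M(p,s)$ be the union of the models $\mathcal M_{\mathcal T}$ over all CStrees on $p$ binary variables with at most $s$ stages and any causal ordering. Its minimax risk is
$$\mathcal E_n(p,s):=\inf_{\hat f}\ \sup_{f\in\mathcal M(p,s)}\mathbb E\,\mathrm{KL}(f\,\|\,\hat f),$$
where $\hat f$ ranges over all estimators based on $n$ independent samples from $f$.

**Theorem 4.1.** *There are constants $c,C,p_0>0$ such that, for all $p\ge p_0$, $s\ge2p$ and $n\ge1$,*
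$$c\,\min\Big\{1,\frac{\Psi}{n}\Big\}\le\mathcal E_n(p,s)\le C\,\frac{\Psi}{n},\qquad\text{where }\ \Psi:=\min\{2^p,\ s\,\kappa(p,s)\}.$$

No lower bound on the conditional probabilities is assumed. Every CStree has at least $p$ stages, so the condition $s\ge2p$ excludes only classes close to the independence model.

If $s\le\exp(p^{1/\log\log p})$, then $\kappa(p,s)=\Theta(\log p)$. In this range the lower bound is proved using decision trees alone, so the additional expressiveness of CStrees costs only a constant factor. When $s$ is near $2^p/\lambda(p)$, a stage costs $\Theta(\log p\log\log p)$ instead.

**Remark 4.1.** A staged tree with $p+1$ stages can divide its last level into two arbitrary stages. The argument of Appendix A.9, applied to all sign functions on $\{0,1\}^{p-1}$, shows that this class has minimax risk $\Omega(\min\{1,2^p/n\})$. Hence the number of stages is a meaningful measure of statistical complexity for CStrees, but not for general staged trees.

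## 5. Discussion

CStrees were introduced because their context-specific structure is easy to read. Theorem 4.1 gives a statistical reason to use them as well. It also shows that bounds on context size, which are valuable for computation [Rios et al., 2024], are not needed for sample efficiency once the number of stages is controlled.

The estimator in Theorem 4.1 averages over all CStrees with at most $s$ stages. It is not computationally efficient, and it estimates the distribution rather than the equivalence class. Natural next steps are to find conditions under which a penalty of order $\kappa(p,s)+\log n$ per stage recovers the equivalence class as $p$ grows, and to extend the rate to interventional CStrees.

## Appendix A. Proofs of the results in the main text

**A.1. Proof of Lemma 3.1.** Put $A(t):=\int_0^ta$ and $r_B:=|B|^{1/2}$. Give each subcube $B\subseteq U$ an independent time $T_B$ with $\mathbb P(T_B>t)=e^{-A(r_Bt)}$. Examine the subcubes in order of time, accepting each one that is disjoint from those already accepted. Since points are subcubes, the result is a tiling. Let $Q$ be its law.

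Condition on the times $t_S$ of the parts $S\in\Pi$, and let $m_B:=\min\{t_S:S\cap B\ne\emptyset\}$. If $T_B>m_B$ for every $B\notin\Pi$, then induction along the order shows that the output is $\Pi$. Therefore
$$Q(\Pi)\ge\int\prod_{S\in\Pi}r_S\,a(r_St_S)\cdot\exp\Big(-\sum_{B\subseteq U}A(r_Bm_B)\Big)\,dt.$$
Now let the $t_S$ be independent exponential variables with rates $r_S$. Their joint density is at most $\prod_Sr_S$, so
$$Q(\Pi)\ge\mathbb E\Big[\prod_Sa(r_St_S)\cdot\exp\Big(-\sum_BA(r_Bm_B)\Big)\Big].$$
Each $r_St_S$ is distributed as $\tau$. The variable $r_Bm_B$ is exponential with rate $\rho(B)$, so $\mathbb EA(r_Bm_B)=\int a(t)e^{-\rho(B)t}dt$. Jensen's inequality completes the proof. ∎

**A.2. Proof of Proposition 3.2.** Take $a(t)=t^{k-1}/\Gamma(k)$ with $k=2\log_2(2p)$. Then $T_B^k$ is exponential with rate proportional to $|B|^{k/2}$, and hence to $(2p)^{-|\mathrm{fix}(B)|}$. So $Q$ is the distribution described. We have $\mathbb E[-\log a(\tau)]=O(k\log k)=O(\lambda(p))$. By (1), the sum in Lemma 3.1 is
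$$\sum_B\rho(B)^{-k}\le\sum_{S\in\Pi}\sum_B(2p)^{-d(S,B)}=s(1+1/p)^p\le es.\qquad∎$$

**A.3. Proof of Lemma 3.3.** A subcube is determined by two opposite corners, so $U$ contains at most $4^L$ subcubes. Fix a tiling $\Pi$ and let $S(z)$ be the part containing $z$. Call a variable $y$ *light at $z$* if $z^y\in U$ and $|S(z^y)|\le L^{12}|S(z)|$. Let $\Delta(z)$ be the number of variables that are light at $z$.

Let $X$ be a uniform point of a uniformly chosen part, and let $\mu$ be its law. By the chain rule for entropy, measured in bits,
$$L\ge H(X)\ge\sum_yH(X_y\mid X_{-y})=\sum_y\mathbb E\log_2\Big(1+\frac{\mu(X^y)}{\mu(X)}\Big)\ge L^{-12}\,\mathbb E\Delta(X).$$
So the average of $\Delta$ exceeds $L^{14}$ on at most $m/L$ parts. These parts can be listed in at most $(4^L+1)^{m/L}\le5^m$ ways, and removing them from $U$ does not increase $\Delta$. It therefore suffices to count tilings in which $\Delta$ has average at most $L^{14}$ on every part.

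Put $D:=2L^{20}$ and $k:=\lceil2\log_2(4D)\rceil$. Apply Lemma 3.1 with $a(t)=t^{k-1}/(k-1)!$ for $t\ge1/L$, and with $4^{-L}$ times this expression for $t<1/L$. Since $\mathbb P(\tau<1/L)\le1/L$, we have $\mathbb E[-\log a(\tau)]=O(k\log k)=O(\lambda(L))$.

A subcube with $\rho(B)>L^3$ contributes at most $4^{-L}+e^{-L^2/2}\le2\cdot4^{-L}$ to the sum in Lemma 3.1. Together these subcubes contribute at most $2$.

Suppose next that $\rho(B)\le L^3$. Assign $B$ to a nearest part $S$ meeting it, at distance $j$, say. By (1), $2^j\le L^6$. Every part meeting $B$ has size at most $\rho(B)^2|B|\le L^{12}|S|$. Hence all free variables of $B$ and of $S$ are light at each $z\in B\cap S$.

We have $|B\cap S|\ge2^{-j}|S|$, and by Markov's inequality at most $|S|/(2L^6)$ points of $S$ have $\Delta>D$. So at least $2^{-j-1}|S|$ points $z\in B\cap S$ have $\Delta(z)\le D$. Given $S$ and such a point, $B$ is determined by the $j$ variables that are free in exactly one of $B$ and $S$, and these are light at $z$. Counting pairs $(z,B)$ shows that at most $2(2D)^j$ subcubes are assigned to $S$ at distance $j$. Each contributes at most $\rho(B)^{-k}\le(4D)^{-j}$, for a total of at most $4m$.

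Thus each tiling under consideration has $Q(\Pi)\ge\exp(-O(m\lambda(L)))$. These probabilities sum to at most one, which proves the lemma. ∎

**A.4. Proof of Lemma 3.4.** Let $\Pi$ be one of the tilings to be counted.

*Step 1: splitting variables.* Take a set $W$ of $m$ new variables, and put $Y:=Z\cup W$ and $U^*:=U\times\{0,1\}^W$. A *lift* of $\Pi$ is a tiling of $U^*$ obtained by replacing some fixed variables from $Z$, in some parts, by variables from $W$ with the same values. Each variable of $W$ must stand for a single variable of $Z$ throughout. Making no replacements gives a lift.

We claim that no lift uses all of $W$. Otherwise there is a minimal nonempty $W'\subseteq W$ such that at most $|W'|$ parts fix a variable of $W'$. By minimality and Hall's theorem, these parts can be matched bijectively to $W'$ so that each fixes its matched variable. Take a point in one of these parts, and reset each variable of $W'$ to disagree with its matched part. The new point lies in $U^*$, and hence in a part fixing no variable of $W'$. That part also contains the original point, a contradiction.

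For $y\in Y$, let $\Gamma_y$ be the graph on the parts fixing $y$, in which two parts are adjacent if they conflict only in $y$. Call a component *open* if it contains a part $S$ with $S^y\not\subseteq U^*$, and *closed* otherwise. The union of a closed component is invariant under flipping $y$. So replacing $y$ by an unused variable of $W$ throughout that component gives another lift.

Fix a lift that uses as many variables of $W$ as possible. Then $\Gamma_y$ has no closed component for $y\in Z$. For each used $y\in W$ it consists of one closed component. There are thus fewer than $m$ closed components in all. Choose a spanning tree in every component of every $\Gamma_y$.

*Step 2: witnesses.* For each open component of each $\Gamma_y$, choose a part $S$ in it and a point $x\in S$ with $x^y\notin U^*$. We claim there is $J\subseteq Y$ with $|J|\le R^2$ such that every point agreeing with $x^y$ outside $Y\setminus J$ lies outside $U^*$.

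Start with $J=\emptyset$, and call a part *alive* if it has no conflict with $x^y$ outside $Y\setminus J$. While some part is alive, add its fixed variables in $Y$ to $J$. Any two alive parts conflict in $Y\setminus J$, so each step reduces, for every alive part, the number of its fixed variables in $Y\setminus J$. An alive part with no such variables would contain $x^y$. The process therefore stops within $R$ steps, proving the claim.

*Step 3: identifying variables.* We attach a subset of $Y$ to each of the following items:

- to a part, its fixed variables in $Y$;
- to a tree edge, the fixed variables in $Y$ of its two ends;
- to an open component, the set $J\cup(\mathrm{fix}(S)\cap Y)$ from Step 2.

There are at most $2mR$ items, and each set has at most $2R^2$ elements. Let $q:=72R^6$ and choose $h:Y\to[q]$ uniformly at random. Call an item *bad* if $h$ is not injective on its set, and *good* otherwise. The expected number of bad items is at most $4mR^5/q$. So with probability at least $1/2$ there are at most $b:=m/(9R)$ of them. By averaging, a single $h$ has this property for at least half of the tilings $\Pi$. We fix it and count those tilings.

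Define $\varphi:\{0,1\}^q\times\{0,1\}^{[p]\setminus Z}\to\{0,1\}^{[p]\cup W}$ by giving each $y\in Y$ the value of coordinate $h(y)$ and retaining the other coordinates. The set $\bar U:=\varphi^{-1}(U^*)$ does not depend on $\Pi$. The projection of $U$ to the coordinates outside $Z$ has at most $m2^R\le4^R$ points, so $|\bar U|\le2^{q+2R}$. The nonempty preimages of the parts tile $\bar U$, and every good part has a nonempty preimage.

We record this tiling and mark the preimages of the good parts. By Lemma 3.3 there are $\exp(O(m\lambda(R)))$ possibilities. We also list the bad parts of $\Pi$ in their original variables. Since $U$ contains at most $4^R(p+1)^R(2p+1)^R<p^{8R}$ narrow subcubes, there are at most $p^{8Rb}$ such lists.

*Step 4: recovering names.* For $i\in[q]$, let $\bar\Gamma_i$ be the graph on the marked subcubes fixing coordinate $i$, in which two are adjacent if they conflict only in $i$. The corresponding parts of the lift have a conflict, and it must lie in $h^{-1}(i)$. Each fixes exactly one variable of $h^{-1}(i)$, so they fix the same one. Hence each component of $\bar\Gamma_i$ belongs to a single variable. It remains to specify, for each component, the original variable of $Z$ that this variable represents.

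Call a component of $\bar\Gamma_i$ *identified* if one of its subcubes contains a point $u$ with $\varphi(u)^y\notin U^*$ for some $y\in Z\cap h^{-1}(i)$. The part containing $\varphi(u)$ must then fix $y$, so the name can be read from the data already recorded.

Delete the bad edges from the spanning trees. Bad parts become isolated, and every other remaining tree lies within one component of some $\bar\Gamma_i$. Suppose such a tree contains the witness $S$ of its open component, and that this open component is good. Injectivity of $h$ gives a point $u$ such that $\varphi(u)$ agrees with $x$ on $\mathrm{fix}(S)$, on $J$, and outside $Y$. By Step 2, the component containing the tree is identified.

At most $m+b$ trees contain no such witness. So at most $m+b$ names need to be supplied, in at most $p^{m+b}$ ways. These data determine $\Pi$. Since $(8R+1)b\le m$, the bound follows. ∎

**A.5. Proof of Lemma 3.5.** We first show the following: if a part $S$ fixes at least $8r$ variables, then at least $r$ parts lie within distance $9r$ of $S$, and some part within that distance fixes fewer variables than $S$.

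Choose a uniformly random subset $I\subseteq\mathrm{fix}(S)$. Let $B$ be the subcube with free set $I$ that agrees with $S$ on $\mathrm{fix}(S)\setminus I$ and takes uniformly random values on the free variables of $S$. Then $B\cap S$ is a point.

For a part $S'$, let $\beta$ be the number of variables fixed by $S$ and free in $S'$, and let $\alpha:=d(S,S')-\beta$. The part $S'$ meets $B$ with probability $2^{-\alpha}$. If it does, the dimension of $S'\cap B$ is the number $e$ of its free variables that lie in $I$. This number is binomial with parameters $\beta$ and $1/2$, so $\mathbb P(e\le\beta/4)\le\exp(-\beta/8)$. Consequently, each of the following events has probability at most $1/4$:

- some part with $\alpha\ge r$ meets $B$;
- some part with $\beta\ge8r$ has $e\le2r$;
- $|I|\le2r$.

Fix $B$ for which none occurs. Then any part meeting $B$ in dimension at most $2r$ has $\alpha<r$ and lies within distance $9r$ of $S$.

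The nonempty sets $S'\cap B$ tile $B$. Let their dimensions be $0=e_1\le\dots\le e_t$, and put $\Sigma_j:=2^{e_1}+\dots+2^{e_j}$. Since $\Sigma_t=2^{|I|}$, the number $\Sigma_j$ is divisible by $2^{e_{j+1}}$ for $j<t$. In particular,
$$2^{e_{j+1}}\le\Sigma_j.$$
It follows that $\Sigma_j\le2^{j-1}$. So $t>2r$ and $e_1,\dots,e_r<r$, which gives the $r$ nearby parts. It also follows that $e_{j+1}\le e_j+r$, while $2^{e_t}\ge2^{|I|}/s>2^r$. Hence some $e_j$ lies in $[r,2r)$. The corresponding part has $\beta\ge r>\alpha$, so it fixes fewer variables than $S$.

Now let $\mathcal N$ be a maximal subset of $\Pi\cup\{{*}\cdots{*}\}$ that contains ${*}\cdots{*}$ and has pairwise distances greater than $18r$. Its other members fix more than $18r$ variables, and the balls of radius $9r$ about them are disjoint. So there are at most $s/r$ of them.

By the statement just proved, every part is joined to ${*}\cdots{*}$ by a chain of parts with steps of length at most $9r$. Replacing each part by a nearest member of $\mathcal N$ shows that $\mathcal N$ is connected by steps of length at most $45r$. Traversing a spanning tree twice gives a walk of length at most $90s$ through all of $\mathcal N$. By maximality, every part is within $18r$ of $\mathcal N$. ∎

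**A.6. Proof of Proposition 3.6.** By enlarging $K$ we may assume that $w$ is large. By Markov's inequality, it suffices to tile a uniformly random subset of $\{0,1\}^w$ with $O(2^w/\lambda(w))$ parts in expectation, and to apply this to both level sets of $\sigma$.

*The process.* Put $\gamma:=(\log w)^{-2}$, and let time $t$ run from $\log2$ to $T:=2\log\log w$. Let $d=d(t)$ be the largest integer with $t2^d\le(d/8)\log w$, and set
$$k:=2^d,\qquad D:=\binom wd e^{-t(k-1)}.$$
Then $k\le(\log w)^2$. Maximality of $d$ gives $d=\Omega(\log\log w)$ and $k=\Omega(\lambda(w)/t)$. Since $2^j/j$ is nondecreasing for $j\ge1$,
$$e^{t2^j}\le w^{j/8}\qquad(1\le j\le d).\tag{2}$$

We define a decreasing Markov process $U_t$, started at the random subset. A $d$-dimensional subcube of $U_t$ is *available*. Let $\deg(x)$ count the available subcubes containing $x$, and let $\deg(x,x')$ count those containing both $x$ and $x'$. An available subcube is *good* if $\deg(x)\le(1+\gamma)D$ and $\deg(x,x')\le w^{-1/2}D$ for all distinct points $x,x'$ in it.

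Remove each good subcube at rate $1/((1+\gamma)D)$. This removes any given point at rate at most one. In addition, remove each point on its own at the rate that brings its total to exactly one. The removed sets and the points of $U_T$ tile the initial set.

Two given points are removed simultaneously at rate at most $w^{-1/2}$. So a set $A\subseteq U_t$ loses a point at a rate between $|A|-|A|^2w^{-1/2}$ and $|A|$. Initially $A$ is present with probability $2^{-|A|}$. For $|A|\le2(\log w)^2$ we obtain
$$e^{-t|A|}\le\mathbb P(A\subseteq U_t)\le(1+w^{-1/3})\,e^{-t|A|},\tag{3}$$
with equality on the left when $|A|=1$.

*Most available subcubes are good.* Condition on $x\in U_t$. By (3), $\mathbb E\deg(x)\ge D$. Among the ordered pairs of $d$-dimensional subcubes through $x$, a fraction at most $(d^2/w)^j$ share exactly $j$ free variables. The union of such a pair has $2k-2^j$ points. Let $P$ count the ordered pairs of available subcubes through $x$ with $j\ge1$. By (2) and (3),
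$$\mathbb EP\le2D^2\sum_{j\ge1}(d^2w^{-7/8})^j\le w^{-5/6}D^2.$$
The pairs with $j=0$ contribute at most $(1+w^{-1/3})D^2$ to $\mathbb E\deg(x)^2$. Hence $\mathbb E(\deg(x)-D)^2\le2w^{-1/3}D^2$.

The number of available subcubes that violate a condition at $x$ is at most
$$\frac{2(\deg(x)-D)^2}{\gamma^2D}+\frac{w^{1/2}}{D}\sum_{x'\ne x}\deg(x,x')^2.$$
The last sum is at most $kP$, so the expectation of this expression is at most $w^{-1/4}D$. Removing the conditioning and summing over $x$, the expected number of good subcubes is at least $2^we^{-t}D\,(1/k-w^{-1/4})$.

*Counting the parts.* Points are removed at total expected rate $2^we^{-t}$. By the preceding bound, points are removed on their own at expected rate at most $2\gamma2^we^{-t}$. Subcubes of size $k$ are removed at expected rate at most $2^we^{-t}/k$. Finally, $\mathbb E|U_T|=\gamma2^w$. The expected number of parts is therefore at most
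$$3\gamma2^w+O\Big(\frac{2^w}{\lambda(w)}\int_0^\infty te^{-t}\,dt\Big)=O\Big(\frac{2^w}{\lambda(w)}\Big).\qquad∎$$

**A.7. Proof of Theorem 3.7.** *Upper bound.* Assume $s\ge2$ and let $r:=\lceil\log_2(4s)\rceil\ge3$. We encode a tiling injectively using $O(s\kappa(p,s))$ bits. First record the walk of Lemma 3.5, using $O(s\log p)$ bits. The decoder now has a list of at most $(90s+1)(2p+1)^{18r}=p^{O(r)}$ subcubes that contains every part.

We then describe the parts in rounds. Let $U$ be the union of the parts not yet described, which is known to the decoder. Choose a subcube of $U$ of maximum dimension by a fixed rule, and let $Z$ be its free set. For a remaining part $S$, put $j(S):=|\mathrm{fix}(S)\cap Z|$. As $\dim S\le|Z|$, the part $S$ has at most $j(S)$ free variables outside $Z$.

Let $m(t)$ count the remaining parts with $j(S)\le t$. Some part covers at least a fraction $1/s$ of the chosen subcube, so $m(r)\ge1$. Since $(1+1/r)^{r^2}\ge2^r>s$, there is $t\in\{r,2r,\dots,r^3\}$ with
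$$m(t+r)\le(1+1/r)\,m(t).$$
Record $t$ and $m:=m(t)$. Using the list, record also the at most $m/r$ parts with $t<j(S)\le t+r$. With the counts written in unary, this takes $O(\log r+m\log p)$ bits. Let $U'$ be $U$ with these parts removed.

We claim that the decoder can now determine the union $U_0$ of the $m$ parts with $j(S)\le t$. Fix the coordinates outside $Z$. On the resulting copy of $\{0,1\}^Z$, the indicator of $U_0$ is a polynomial of degree at most $t$. It differs from the indicator of $U'$ on a fraction at most $s2^{-t-r}<2^{-t-1}$ of the points. A nonzero multilinear polynomial of degree at most $t$ is nonzero on a fraction at least $2^{-t}$ of the cube. So no other such polynomial is within $2^{-t-1}$ of the indicator of $U'$, and the claim follows.

The $m$ parts tiling $U_0$ are $(Z,r^3)$-narrow. By Lemma 3.4 they can be recorded with $O(m(\log p+\lambda(r^3)))$ bits. The round thus describes at least $m\ge1$ parts using $O(m\kappa(p,s))$ bits. Summing over the rounds gives the upper bound.

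*Lower bound.* For bounded $s$ it suffices to note that $N(p,s)\ge p$, so assume $s$ is large. Let $w\le p$ be largest with $K2^w/\lambda(w)\le s$. Then $s=O(2^w/\lambda(w))$, by maximality if $w<p$ and by hypothesis if $w=p$. Consequently $2^w=\Omega(s\lambda(\log s))$. Proposition 3.6 gives $2^sN(p,s)\ge2^{2^w-1}$, so $\log N(p,s)=\Omega(s\lambda(\log s))$.

If $s>2^{p/2}$, then $\log p=O(\lambda(\log s))$ and we are done. Otherwise let $a:=\lfloor\log_2s\rfloor-1$. Divide the cube according to its first $a$ coordinates, and split each cell along any one further coordinate. This gives $(p-a)^{2^a}=\exp(\Omega(s\log p))$ tilings. ∎

**A.8. Proof of Corollary 3.8.** We may assume $s\ge p$. There are $p!\le p^s$ causal orderings, and at most $2^s$ choices for the numbers $s_1,\dots,s_p\ge1$ of stages in the levels. Given these, there are at most $\prod_kN(p,s_k)$ stagings. Now apply Theorem 3.7. ∎

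**A.9. Proof of Theorem 4.1.** *Upper bound.* Fix a CStree $\mathcal T$ with at most $s$ stages and a sample of size $n_1$. If a stage is visited $v$ times and is followed by the value $1$ on $u$ of them, estimate its parameter by $(u+1)/(v+2)$. Call the resulting distribution $g_{\mathcal T}$.

Suppose $f\in\mathcal M_{\mathcal T}$. A binomial variable $u$ with parameters $v$ and $\theta$ satisfies $\mathbb E[1/(u+1)]\le1/((v+1)\theta)$. Bounding KL by the $\chi^2$-divergence, the expected loss at a stage, given $v$, is therefore at most $1/(v+1)$. By the chain rule, this loss is weighted by the probability $f(S)$ of the stage. The same binomial inequality gives $f(S)\,\mathbb E[1/(v+1)]\le1/(n_1+1)$. Hence
$$\mathbb E\,\mathrm{KL}(f\,\|\,g_{\mathcal T})\le s/(n_1+1).\tag{4}$$
Applying this to the tree with only singleton stages gives $\mathcal E_n(p,s)\le2^p/n$.

For the other bound we use the progressive mixture rule (see [Catoni, 2004]). Compute $g_{\mathcal T}$ from the first $n_1=\lceil n/2\rceil$ samples, for each of the $M$ CStrees with at most $s$ stages. Put the uniform prior on these distributions. Let $\hat f_i$ be the predictive distribution after $i$ of the remaining $n_2$ samples. Conditionally on the first $n_1$ samples, the chain rule gives
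$$\sum_{i=0}^{n_2}\mathbb E\,\mathrm{KL}(f\,\|\,\hat f_i)=\mathrm{KL}\Big(f^{\otimes(n_2+1)}\,\Big\|\,\frac1M\sum_{\mathcal T'}g_{\mathcal T'}^{\otimes(n_2+1)}\Big)\le\log M+(n_2+1)\,\mathrm{KL}(f\,\|\,g_{\mathcal T}).$$
By convexity and (4), the average of the $\hat f_i$ has risk at most $2(\log M+s)/n$. This is $O(s\kappa(p,s)/n)$ by Corollary 3.8.

*Lower bound.* Let $w+b\le p$. To an array $\sigma:[b]\times\{0,1\}^w\to\{\pm1\}$ we associate the following distribution $f_\sigma$. The first $w$ variables are uniform. Given their outcome $z$, the next $b$ variables are independent, and the $i$th equals $1$ with probability $\frac12+\varepsilon\sigma(i,z)$. Any remaining variables are independent fair coins.

Suppose we have $M\ge4$ arrays, any two of which differ in at least $1/8$ of their entries. Choose $\varepsilon$ so that $64\,b\varepsilon^2=\min\{1,(\log M)/n\}$. Then
$$\mathrm{KL}(f_\sigma\|f_{\sigma'})\le16\,b\varepsilon^2\le\frac{\log M}{4n}.$$
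By Fano's inequality [Tsybakov, 2009], any test among these $M$ distributions errs with average probability at least $1-(\frac14\log M+\log2)/\log M\ge1/4$.

If $\sigma(\cdot,z)$ and $\sigma'(\cdot,z)$ differ in $\ell(z)$ places, the squared Hellinger distance is
$$\sum_x\big(\sqrt{f_\sigma(x)}-\sqrt{f_{\sigma'}(x)}\big)^2=2-2\,\mathbb E_z(1-4\varepsilon^2)^{\ell(z)/2}\ge2\varepsilon^2\,\mathbb E_z\ell(z)\ge b\varepsilon^2/4.$$
KL dominates squared Hellinger distance. Applying Fano's bound to the test that selects the $f_\sigma$ nearest to an estimator shows that its maximal risk is at least $b\varepsilon^2/64$. It remains to find such a family in $\mathcal M(p,s)$ with $\log M=\Omega(\Psi)$.

First take $b=1$, and let $w\le p-1$ be largest with $K2^w/\lambda(w)\le s/2$. By Proposition 3.6, at least half of all arrays give distributions in $\mathcal M(p,s)$, since $p-1+s/2\le s$. A Hamming ball of relative radius $1/4$ contains a fraction at most $\exp(-2^w/8)$ of all arrays. Greedy selection therefore gives a family with
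$$\log M=\Omega(2^w)=\Omega\big(\min\{2^p,\,s\lambda(\log s)\}\big).$$
This suffices when $s>2^{p/4}$, because then $\log p=O(\lambda(\log s))$.

When $s\le2^{p/4}$, we use a second family as well. Take $b=\lfloor p/2\rfloor$ and $w=p-b$, and let $a$ be largest with $w+b2^{a+1}\le s$. Then $0\le a\le p/4$ and $m:=b2^a\ge s/6$. For each $i\in[b]$ and each outcome of the first $a$ variables, choose one of the other $q:=w-a\ge p/4$ coordinates of $z$, say $y$. Set $\sigma(i,z)=(-1)^{z_y}$ in that context. The resulting distributions lie in $\mathcal M(p,s)$.

Greedy selection gives at least $q^m/(2^mq^{m/4})$ such arrays, any two of which make different choices in at least $m/4$ of the $m$ cases. They then differ in at least $1/8$ of their entries, and $\log M=\Omega(s\log p)$. The larger of the two families has $\log M=\Omega(\Psi)$, which completes the proof. ∎
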